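\documentclass{article}
\usepackage[american]{babel}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Observation}{Observation}
\newtheorem{Definition}{Definition}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newcommand{\lcm}{\mathrm{lcm}}
\newcommand{\Push}{\textsc{Push}}
\newcommand{\Shift}{\textsc{Shift}}

\begin{document}

\title{$(m,k)$--firm constraints: the worst-case period of EDF-DBP and RM-DBP schedules within a factor of four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goossens proved that a feasible Distance Based Priority (DBP) schedule of synchronous, constrained-deadline, non-preemptive $(m,k)$--firm tasks has a period of at most $\prod_i\sum_{j=m_i}^{k_i}\binom{k_i}{j}$ hyper-periods. For the usual tie-breakers, including EDF and RM, we lower this to $B=\prod_i\binom{k_i}{m_i}$. Our main result is that, as a function of the constraints, this bound is optimal within a factor of four. For every list of constraints, adding one $(3,4)$--firm task and (exponentially many) hard tasks yields a system whose period under EDF-DBP and RM-DBP is exactly $B$ hyper-periods. Under EDF-DBP, two harmonic periods and $O(\sum_i\log 2k_i)$ additional tasks already allow a period of at least $B$ hyper-periods. We also obtain matching bounds on the feasibility interval, and we show that EDF-DBP schedulability is PSPACE-complete even with two harmonic periods and all $k_i\le4$.
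\end{abstract}

\section{Introduction}

A periodic task is $(m,k)$--firm if every window of $k$ consecutive jobs must contain at least $m$ jobs that finish on time. Hamdaoui and Ramanathan~\cite{HR} introduced this model together with the DBP scheduler, which favors the task that can afford the fewest further misses. Because DBP depends on past outcomes, its schedule need not repeat after one hyper-period $P=\lcm(T_1,\dots,T_n)$. We ask how long the repetition can take. The answer governs the cost of verifying a system by simulation.

\paragraph{Related research.}
The closest work is that of Goossens~\cite{Goossens}. For every deterministic and memoryless tie-breaker, he bounds the period of a feasible DBP-schedule by
\begin{equation}\label{eq:old}
\prod_{i=1}^n\sum_{j=m_i}^{k_i}\binom{k_i}{j}\times P,
\end{equation}
and he derives an exact schedulability test. He exhibits a schedule of period $2P$, and asks whether the period depends on the initial $k$-sequences. Kluge~\cite{Kluge} continues the theoretical and experimental study of $(m,k)$--firm schedulers. Goossens et al.~\cite{GGC} give simulation intervals for general memoryless schedulers of hard tasks. We know of no earlier lower bound that approaches~\eqref{eq:old}, or the smaller bound below, for general constraints.

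Our upper bound rests on the fact that an $(m,k)$ constraint only needs the last $m$ successes to be remembered. This idea is not new: merging equivalent histories is the basis of the minimal automata of Vreman et al.~\cite{VPM}. Our contribution is chiefly to show that essentially nothing more can be gained.

Concerning complexity, Quan and Hu~\cite{QH} prove NP-hardness for the choice of static $(m,k)$-patterns. Fotakis et al.~\cite{Pinwheel} prove that pinwheel scheduling is PSPACE-complete. That problem asks whether \emph{some} schedule exists for unit $(1,k_i)$--firm tasks with $k_i$ in binary, whereas our PSPACE result concerns a given scheduler and bounded $k_i$. Our encoding of a circuit in the digits of a greedy packing is in the spirit of the P-completeness proofs of Karloff and Ruzzo~\cite{KR}.

\paragraph{This research.}
We work in the model of~\cite{Goossens}. For a list of constraints $(m_1,k_1),\dots,(m_n,k_n)$, let
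\[
B=\prod_{i=1}^n\binom{k_i}{m_i}.
\]
\begin{enumerate}
\item[(i)] With EDF, RM, or any memoryless tie-breaker that ignores all but the last $m_i$ successes of each task, the period is at most $B\times P$ (Theorem~\ref{th:upper}). For five $(2,10)$--firm tasks, this is about $1.8\cdot10^8$ hyper-periods instead of $1.1\cdot10^{15}$. The condition on the tie-breaker cannot be dropped.
\item[(ii)] For every list, after adding one $(3,4)$--firm task and many hard tasks, one hyper-period of EDF-DBP or RM-DBP can apply \emph{any prescribed map} to the $B$ states (Theorem~\ref{th:universal}). Hence the period $B\times P$ occurs in a system whose upper bound is $4B\times P$. This also answers the question of~\cite{Goossens} mentioned above.
\item[(iii)] Under EDF-DBP, a period of at least $B\times P$ occurs with task periods $T$ and $2T$ and only $O(\sum_i\log2k_i)$ additional tasks (Theorem~\ref{th:small}).
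\item[(iv)] With timing parameters in binary, EDF-DBP schedulability is PSPACE-complete, even for periods $T$ and $2T$ and $k_i\le4$. It is EXPSPACE-complete if the constraints are also in binary and the initial sequences are implicitly all ones (Theorem~\ref{th:complexity}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:sequences} describes the part of a $k$-sequence that matters to DBP. Section~\ref{sec:period} proves the bounds on the period. Section~\ref{sec:test} deals with exact tests, and Section~\ref{sec:conclusion} concludes.

\section{Definitions and assumptions}\label{sec:model}

Task $\tau_i$ has an execution time $C_i$, a relative deadline $D_i$, a period $T_i$ and a constraint $(m_i,k_i)$. These are integers with $1\le C_i\le D_i\le T_i$ and $1\le m_i\le k_i$. Its job number $a=0,1,\dots$ is released at time $aT_i$. Jobs run without preemption on one processor. As in the examples of~\cite{Goossens}, a job that can no longer finish on time is never started. Thus a job that has not started is \emph{eligible} from its release until $L_i=D_i-C_i$ time units later, inclusive. We call $L_i$ the \emph{latest start}.

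The \emph{$k$-sequence} $W=w_1\cdots w_k$ of a task lists its last $k$ outcomes, oldest first, starting from a given initial value. It is updated to $W\cdot b=w_2\cdots w_kb$, with $b=1$ when a job completes and $b=0$ when a deadline is missed. A sequence is \emph{legal} if it has at least $m$ ones. An update that produces an illegal sequence is a \emph{violation}, and a schedule without violations is \emph{feasible}.

The \emph{distance} of $W$ is the least number of consecutive misses that make it illegal. A task, or its current job, is \emph{urgent} if its distance is $1$. A \emph{hard} task is a $(1,1)$--firm task with initial sequence $1$. It is always urgent, and it contributes a factor $1$ both to~\eqref{eq:old} and to $B$.

Whenever the processor is free and some job is eligible, DBP starts an eligible job of least distance. EDF-DBP breaks ties by earliest deadline and RM-DBP by shortest period. In both, remaining ties go to the smallest task index.

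The \emph{period} of a schedule is the least positive multiple of $P$ with which it eventually repeats. The $k$-sequences record the schedule, so they eventually repeat with the same period.

\section{Study of the $k$-sequences}\label{sec:sequences}

\subsection{Reduced sequences}

Let $\rho_r(W)$ be obtained from $W$ by keeping its $r$ rightmost ones (all of them if there are fewer) and replacing the other ones by zeros.

\begin{Lemma}\label{lem:reduce}
Let $r\ge m$. Then $W$ and $\rho_r(W)$ have the same distance, and $\rho_r(W\cdot b)=\rho_r(\rho_r(W)\cdot b)$ for $b\in\{0,1\}$.
\end{Lemma}

\begin{proof}
An illegal sequence is not changed by $\rho_r$. The distance of a legal sequence is the position of its $m$-th one from the right, which $\rho_r$ keeps. For the identity, a one is erased exactly when at least $r$ ones lie to its right. Such a one is shifted out or erased again after the update. It lies to the left of all the kept ones, so it has no effect on whether they are erased.
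\end{proof}

\begin{Definition}[Depth]
Let $m_i\le r_i\le k_i$. A tie-breaker has \emph{depth} $(r_1,\dots,r_n)$ if its choice is a function of the task parameters and indices, the set of eligible tasks, the time since the last release of each task, and the sequences $\rho_{r_i}(W_i)$. It is \emph{standard} if it has depth $(m_1,\dots,m_n)$.
\end{Definition}

Every deterministic and memoryless tie-breaker in the sense of~\cite{Goossens} has depth $(k_1,\dots,k_n)$. EDF, RM, FIFO and fixed priorities are standard. We call $\rho_{m_i}(W_i)$ the \emph{reduced sequence} of $\tau_i$, and the tuple of reduced sequences the \emph{reduced state}. There are $B$ legal reduced states.

\subsection{Rings and pulls}

Consider a task with a legal sequence at the release of its job $a$. Write its reduced sequence on the cells $a,a+1,\dots,a+k-1$ of the \emph{ring} $\mathbb Z_k$, and call the $m$ ones \emph{tokens}. The update rule gives the following.

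\begin{Observation}\label{obs:ring}
Job $a$ is urgent if and only if cell $a$ holds a token. The ring does not change if an urgent job is met or a non-urgent job is missed. The distance is $2$ if and only if cell $a$ is empty and cell $a+1$ holds a token. If the job is then met, this token moves to cell $a$.
\end{Observation}

We call this last move a \emph{pull} into cell $a$.

\begin{Lemma}\label{lem:pull}
Any placement of $m$ tokens on $\mathbb Z_k$ can be turned into any other by pulls.
\end{Lemma}

\begin{proof}
We may assume $m<k$. Lift the current and target placements to increasing integer sequences $(x_j)_{j\in\mathbb Z}$ and $(y_j)_{j\in\mathbb Z}$ with $x_{j+m}=x_j+k$ and $y_{j+m}=y_j+k$. By subtracting a multiple of $k$, we may assume $y_j\le x_j$ for all $j$.

If $x\ne y$, choose $j$ maximizing $x_j-y_j$. If $x_{j-1}=x_j-1$, then $j-1$ is also a maximizer. Since $m<k$, this cannot happen for $m$ consecutive indices. So some maximizer has an empty cell before it. Pulling that token preserves $y\le x$ and decreases $\sum_{j=1}^m(x_j-y_j)$.
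\end{proof}

\section{The periodicity of DBP-schedules}\label{sec:period}

\subsection{Upper bound}

\begin{Theorem}[Period upper bound]\label{th:upper}
Let the tie-breaker have depth $(r_1,\dots,r_n)$, and put $B_r=\prod_{i=1}^n\sum_{j=m_i}^{r_i}\binom{k_i}{j}$. A feasible DBP-schedule with legal initial sequences repeats every $\lambda P$ time units from time $\mu P$ on, for some integers $\mu\ge0$ and $\lambda\ge1$ with $\mu+\lambda\le B_r$. For a standard tie-breaker this gives
\[
\mu+\lambda\le B=\prod_{i=1}^n\binom{k_i}{m_i}.
\]
For arbitrary initial sequences, the same holds with time counted from $P$.
\end{Theorem}

\begin{proof}
At a multiple of $P$, every earlier job has completed or missed its deadline, and every task releases a job. By Lemma~\ref{lem:reduce} and induction on time, the tuple $(\rho_{r_i}(W_i))_i$ at that instant determines all later distances, decisions and violations. This tuple has $B_r$ legal values, so it takes the same value at two of the instants $0,P,\dots,B_rP$. Finally, in a feasible schedule all sequences are legal at time $P$, because each has been updated.
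\end{proof}

The case $r_i=k_i$ is~\eqref{eq:old}. The first example below shows that $B$ can be attained exactly. The second shows that the dependence on the depth is necessary.

\begin{Example}\label{ex:coprime}
Take $n$ tasks with $C_i=1$, $D_i=n$, $T_i=2n$, $m_i=1$ and pairwise coprime $k_i$. Add a last, hard task with $C=n$ and $D=T=2n$. Under EDF-DBP and RM-DBP the urgent unit jobs run first, then the hard job, and the other jobs are missed. The rings never change, so the period is $\prod_ik_i\times P=B\times P$.
\end{Example}

\begin{Example}\label{ex:deep}
Let $m<r\le k$. Let $\tau_1$ be $(m,k)$--firm with $(C,D,T)=(1,2,4)$. Let $\tau_2$ and $\tau_3$ be $(1,2)$--firm, with parameters $(1,2,4)$ and $(1,1,2)$ and initial sequences $11$.

Suppose that $\tau_2$ and $\tau_3$ have distance $2$ at the start of a hyper-period. If $\tau_1$ is urgent, it runs first and $\tau_2$ follows. Otherwise the tie-breaker may run $\tau_2$ and then $\tau_1$, or it may run $\tau_3$ and then $\tau_2$, so that $\tau_1$ misses. In every case $\tau_2$ and the second job of $\tau_3$ are met, and the supposition is maintained. Hence the tie-breaker can choose any legal update of $W_1$.

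There is a cyclic binary word whose windows of length $k$ are the strings with between $m$ and $r$ ones, each occurring exactly once~\cite{SWW}. Starting from one of these windows, a tie-breaker of depth $(r,1,1)$ can follow this word. The period is then $\sum_{j=m}^r\binom kj\times P=\frac14B_r\times P$.
\end{Example}

\subsection{A matching lower bound for all constraints}

EDF-DBP and RM-DBP see only the distances, and all tasks are released in a fixed synchronous pattern. Nevertheless, their behavior over a hyper-period can be arbitrary. We omit hard tasks when writing reduced states.

\begin{Theorem}[Every map occurs]\label{th:universal}
Let $(m_1,k_1),\dots,(m_n,k_n)$ be any constraints, let $S$ be the set of their $B$ legal reduced states, and let $f:S\to S$ be any map. There is a system consisting of tasks $\tau_1,\dots,\tau_n$ with these constraints, one $(3,4)$--firm task $\tau_{n+1}$, and hard tasks, with the following property under both EDF-DBP and RM-DBP. For every $s\in S$, a hyper-period that starts in reduced state $(s,0111)$ has no violation and ends in reduced state $(f(s),0111)$.

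Given $s^\dagger\in S$, there is also such a system in which the property holds for all $s\ne s^\dagger$, while a hyper-period that starts in $(s^\dagger,0111)$ has a violation.
\end{Theorem}

We first write a program that computes $f$, and then build hard tasks that execute it.

Put $q=n+1$. \emph{Round} $a$ consists of the jobs number $a$ of $\tau_1,\dots,\tau_q$. \emph{Run} $s$ is the evolution that starts from $(s,0111)$. The \emph{level} of a run in a round is
\[
u=\sum_{i\le q:\ \tau_i\text{ urgent}}2^{i-1}.
\]
A \emph{program} assigns to each round one instruction, the same for all runs. There are two kinds of instruction.
\begin{itemize}
\item \emph{Skip}: the urgent jobs are met and the others are missed. No ring changes.
\item $(v,i)$, with $0\le v<2^q$ and $1\le i\le q$. It is allowed only if every run has level at least $v$, and $\tau_i$ has distance $2$ in every run of level $v$. It acts as a skip, except that in the runs of level $v$ the job of $\tau_i$ is also met, which is a pull.
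\end{itemize}

\begin{Lemma}\label{lem:program}
There are a prime $N$ and a program for rounds $0,\dots,N-1$, with skips in rounds $0$ and $1$, that takes each run $s$ to $(f(s),0111)$. Moreover, it has a skip round $a^\dagger\ge1$ in which $\tau_q$ is urgent in run $s^\dagger$ and in no other run.
\end{Lemma}

\begin{proof}
Let $K=\lcm(4,k_1,\dots,k_n)$. Begin with two skips. By inserting further skips, we can issue each instruction in a round with any chosen residue modulo $K$. The level of a run depends only on its rings and on this residue.

The ring of $\tau_q$ has one empty cell, whose position in $\mathbb Z_4$ we call the \emph{class} of the run. Initially all runs are in class $0$. In round $a$, the runs of class $a\bmod4$ have $\tau_q$ at distance $2$ and level less than $2^n$. All other runs have level at least $2^n$. A pull of $\tau_q$ adds $1$ to the class. We use three subroutines.
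\begin{itemize}
\item $\Push(a,\theta)$, for $0\le\theta\le2^n$, issues $(0,q),(1,q),\dots,(\theta-1,q)$ in rounds congruent to $a$ modulo $K$. Each instruction is allowed, because the runs of lower level have already left class $a$. The effect is to move to class $a+1$ exactly those runs of class $a$ whose level at residue $a$ is less than $\theta$.
\item $\Shift(p)=\Push(p,2^n)$ moves all of class $p$ to class $p+1$.
\item If class $e$ is empty, then $\Shift(e-1)$, $\Shift(e-2)$, $\Shift(e-3)$ adds $1$ to the class of every run. By repeating this we can \emph{rotate} the classes by any amount.
\end{itemize}

The \emph{target} of run $s$ is the tuple of rings of $\tau_1,\dots,\tau_n$ that spells $f(s)$ when read from cell $1$. We process the runs one at a time, starting with $s^\dagger$. Between stages, the unprocessed runs are in class $0$ and have their initial rings for $\tau_1,\dots,\tau_n$. The processed runs are in class $2$ and have their targets. The stage for $s$ has three steps, and some class is empty whenever we rotate.

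\emph{Isolation.} Let $u_{s'}(a)$ be the contribution of $\tau_1,\dots,\tau_n$ to the level at residue $a$, for the initial rings of run $s'$. For each $a\in\mathbb Z_K$, rotate by $a$, apply $\Push(a,u_s(a))$, and rotate back. An unprocessed run $s'$ stays in class $0$ if $u_{s'}(a)\ge u_s(a)$ for all $a$, and otherwise ends in class $1$. The sum
\[
\sum_{a\in\mathbb Z_K}u_{s'}(a)=\sum_{i=1}^n2^{i-1}m_iK/k_i
\]
does not depend on $s'$. So staying in class $0$ forces $u_{s'}(a)=u_s(a)$ for all $a$. The binary digits of these numbers spell the rings, whence $s'=s$. Thus run $s$ is now alone in class $0$. In the first stage all other runs are in class $1$, and at this point we insert the skip round $a^\dagger\equiv1\pmod4$.

\emph{Editing.} By Lemma~\ref{lem:pull}, a sequence of pulls leads run $s$ to its target. To pull into cell $a$ of the ring of $\tau_i$, rotate by $a$ and wait for a round congruent to $a$ modulo $K$. Run $s$ then has some level $v<2^n$, and every other run has level at least $2^n$. Issue $(v,i)$ and rotate back. Only run $s$ has changed.

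\emph{Regrouping.} Apply $\Shift(2)$ and $\Shift(3)$, so that the processed runs join $s$ in class $0$. Apply $\Shift(1)$, which puts the others in class $2$. Rotating by $2$ restores the invariant.

After the last stage, rotate all runs to class $1$. There are infinitely many primes $N\equiv1\pmod K$, so we can pad the program with skips to such a length. At the release of job $N$, all rings are read from cell $1$. Run $s$ is then in reduced state $(f(s),0111)$.
\end{proof}

Each instruction will be carried out by a short hard job that delays the non-urgent jobs by a chosen amount. Since offsets are not available, we choose the period of the corresponding task so that it causes this delay only in its own round and in round $0$.

\begin{proof}[Proof of Theorem~\ref{th:universal}]
Take the program of Lemma~\ref{lem:program}. For $1\le a<N$, let
\[
h_a=\begin{cases}q(2^q-v)+i&\text{if round $a$ has instruction $(v,i)$,}\\ q(2^q+1)+1&\text{if round $a$ is a skip,}\end{cases}
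\]
and let $\nu_a$ be the integer in $[4N,5N)$ with $a\nu_a\equiv-1\pmod N$. Put $C_i=q2^{i-1}$ for $i\le q$. Let $E$ be a common multiple of the $\nu_a$ with $E>\sum_ah_a+\sum_iC_i$, and set
\[
T=20NE,\qquad \Delta_a=T/\nu_a\in(4E,5E],\qquad \Lambda=6E+q2^q.
\]
The tasks, in index order, are as follows.
\begin{center}
\begin{tabular}{|lllll|}
\hline
task&period&execution time&deadline&constraint\\
\hline
$\tau_i$ $(1\le i\le q)$&$T$&$C_i$&$\Lambda+i+C_i$&as prescribed\\
$\beta$&$T$&$6E$&$T$&hard\\
$\sigma_a$ $(1\le a<N)$&$N\Delta_a$&$h_a$&$3E$&hard\\
\hline
\end{tabular}
\end{center}
The latest start of $\tau_i$ is $L_i=\Lambda+i$. Its deadline lies in $(6E,7E)$, because $q2^q+i<h_1$. Also $N\Delta_a\le T/4$. So among jobs released together, both tie-breakers prefer the $\sigma_a$, then $\tau_1,\dots,\tau_q$ in this order, and then $\beta$.

Every period divides $NT$. The period $N\Delta_a$ does not divide $T$, because $N\nmid\nu_a$. Since $N$ is prime, $P=NT$.

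Round $b$ occupies the interval $[bT,(b+1)T)$. Measured from $bT$, the releases of $\sigma_a$ occur at the times $e\Delta_a$ with $e\equiv-b\nu_a\pmod N$, that is,
\begin{equation}\label{eq:release}
ea\equiv b\pmod N.
\end{equation}
Thus $e=0$ occurs exactly when $b\equiv0$, and $e=1$ exactly when $b\equiv a$. Every other release in the round has $e\ge2$ and comes after time $8E$. By~\eqref{eq:release} for $b+1$, it also comes more than $4E$ before the end of the round. We call these the \emph{late} jobs.

We show by induction on $b$ that round $b$ starts with no earlier job pending or running, and that it executes its instruction. Let $u$ be the level of the run. The urgent jobs among $\tau_1,\dots,\tau_q$ have total length $qu$.

\emph{Case $b=0$.} All $\sigma_a$ run first, followed by the urgent $\tau_i$, and all these jobs finish before $E$. Then $\beta$ runs until $6E+qu+\sum_ah_a$. This time is less than $7E$ and at least $6E+h_1>L_q$. The non-urgent jobs are missed, so the round is a skip.

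\emph{Case $0<b<N$.} The urgent $\tau_i$ run first, and then $\beta$ runs from $qu<E$ to $6E+qu$. Meanwhile $\sigma_b$ is released at $\Delta_b$. It is the only urgent job left, so it runs next. It finishes at
\[
t=6E+qu+h_b<7E<\Delta_b+3E,
\]
within its deadline. For a skip, $t>L_q$ and no other $\tau_j$ runs. For an instruction $(v,i)$ we have
\[
t=L_i+q(u-v).
\]
If $u>v$, then again $t>L_q$. If $u=v$, the eligible jobs are the non-urgent $\tau_j$ with $j\ge i$. Among them $\tau_i$ has distance $2$ and wins all ties, so it runs. It finishes after $L_q$, because $C_i\ge q$, and before $7E$. Hence it is the only non-urgent job met.

In both cases only late jobs run after time $7E$. Each $\sigma_a$ has period greater than $E$, and $\sum_ah_a<E$. So every busy interval formed by late jobs is shorter than $E$. Each late job therefore finishes within $E$ of its release, and before the next round. This completes the induction, and Lemma~\ref{lem:program} gives the first assertion.

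For the second assertion, change the deadline of $\sigma_{a^\dagger}$ to
\[
6E+q(2^n-1)+h_{a^\dagger}-\Delta_{a^\dagger}\in(E,3E).
\]
Its job at time $0$ and its late jobs still finish within $E$ of their release. Its remaining job, released at time $\Delta_{a^\dagger}$ of round $a^\dagger$, is met if and only if $u\le2^n-1$, that is, if and only if $\tau_q$ is not urgent. So run $s^\dagger$ has a violation, and the other runs follow the program as before.
\end{proof}

\begin{Corollary}[Optimality]\label{cor:optimal}
The following hold for EDF-DBP and for RM-DBP.
\begin{enumerate}
\item[(a)] Every list of constraints extends, by one $(3,4)$--firm task and hard tasks, to a system whose schedule from the all-ones sequences is feasible and has period exactly $B\times P$. This is one quarter of the bound of Theorem~\ref{th:upper} for that system.
\item[(b)] Suppose that $c\prod_ig(m_i,k_i)\times P$ bounds the period of all feasible schedules, where $c$ is a constant, $g>0$ and $g(1,1)=1$. Then $g(m,k)\ge\binom km$ for all $m$ and $k$.
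\item[(c)] If $B\ge2$, the extension can be chosen so that one choice of initial sequences gives a feasible schedule of period $P$, and another gives one of period $(B-1)P$.
\end{enumerate}
\end{Corollary}

\begin{proof}
For (a), let $f$ be a cyclic permutation of $S$, and note that $1111$ reduces to $0111$. For (b), apply (a) to $n$ copies of $(m,k)$. This gives $c\,g(3,4)\,g(m,k)^n\ge\binom km^n$ for all $n$, and we let $n$ grow. For (c), let $f$ have a fixed point and a cycle of length $B-1$.
\end{proof}

\subsection{Small systems with two periods}

The construction above uses many hard tasks with non-harmonic periods. Under EDF-DBP we can avoid both features, at the cost of a polynomial factor per task in the gap between the bounds.

\begin{Theorem}[Two periods]\label{th:small}
Every list of constraints extends, by one hard task and $O(\sum_i\log2k_i)$ tasks that are $(1,2)$--firm, to a system with periods $T$ and $2T$ whose EDF-DBP schedule from the all-ones sequences is feasible and has period at least $B\times P$. The bound of Theorem~\ref{th:upper} for this system is $B\prod_i(2k_i)^{O(1)}\times P$.
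\end{Theorem}

A \emph{controller} for tasks $\tau_1,\dots,\tau_n$ consists of a register, initially zero, and a Boolean circuit of fan-in two. The tasks start from the all-ones sequences and have one job per \emph{step}. In each step the circuit reads the register and the bits $x_i$ that tell which tasks are urgent. It outputs the next register value, requests $p_1,\dots,p_n$, and a bit $z$ that will be used in Section~\ref{sec:test}. The job of $\tau_i$ is met if and only if $x_i=1$ or $p_i=1$. We require that $p_i=1$ only in steps where $\tau_i$ has distance $2$. The \emph{size} of the controller is its total number of tasks, register bits and gates.

\begin{Lemma}\label{lem:controller}
From a controller of size $\ell$ one can construct, in polynomial time, a system consisting of $\tau_1,\dots,\tau_n$, one hard task and $O(\ell)$ tasks that are $(1,2)$--firm, with periods $T$ and $2T$. Its EDF-DBP schedule from the all-ones sequences is feasible and performs one step per hyper-period. The register is a function of the reduced state at the start of the hyper-period.
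\end{Lemma}

\begin{proof}
\emph{The register.} We represent each bit by two additional $(1,2)$--firm tasks, at most one of which is urgent. The bit is $1$ if one of them is urgent. Such a task is urgent in the next step exactly when it is now non-urgent and not requested. To store $0$, request the non-urgent tasks of the pair. To store $1$, request all of them except the first. We may therefore count these tasks among $\tau_1,\dots,\tau_n$ and assume that there is no register.

\emph{The circuit.} Rewrite it with $G=O(\ell)$ NOR gates of one or two inputs, as follows. Gate $i\le n$ has the single input $x_i$. Each later gate takes its inputs from earlier gates. Each $i\le n$ has its own gate $g(i)>n$, whose single input is $p_i$. The output $z$ is a wire to a fictitious gate $G+1$.

Put $\omega_g=16^{G+1-g}$. For $g\le G$, let $o_g$ be the sum of $\omega_j$ over all wires from gate $g$ to a gate $j$. Then
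\begin{equation}\label{eq:digits}
o_g\le\sum_{j=g+1}^{G+1}2\omega_j<\omega_g/4.
\end{equation}
Let $\Omega_g=\omega_i+\omega_g$ if $g=g(i)$, and $\Omega_g=16\omega_g$ otherwise. In both cases $\Omega_g\ge16\omega_g$.

\emph{The tasks.} For $g\le G$ and $c\in\{0,1,2\}$, create a task $\gamma_{g,c}$. The execution times are
\[
C_{g,0}=\Omega_g+o_g,\qquad C_{g,1}=\Omega_g-\omega_g,\qquad C_{g,2}=\Omega_g-2\omega_g.
\]
Let $\Theta_1$ be the sum of all $3G$ execution times, and let $\Theta_{g+1}=\Theta_g+\Omega_g$. The latest start of $\gamma_{g,c}$ is
\[
L_{g,c}=\Theta_g+c\,\omega_g+(c+1)\omega_g/4<\Theta_{g+1}.
\]
The three deadlines of gate $g$ thus exceed $\Theta_{g+1}$ by $\omega_g/4+o_g$, $\omega_g/2$ and $3\omega_g/4$. By~\eqref{eq:digits} and $\Omega_{g+1}\ge\omega_g$, the deadlines increase strictly in the lexicographic order of $(g,c)$.

We identify $\tau_i$ with $\gamma_{g(i),1}$, whose execution time is $\omega_i$, and give it period $2T$. All other $\gamma_{g,c}$ are $(1,2)$--firm with period $T$. The hard task has execution time $\Theta_1$, deadline $T$ and period $2T$. We take $T=2\Theta_{G+1}+3$, which exceeds the deadline of every $\gamma_{g,c}$.

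\emph{The schedule.} Suppose that all tasks of period $T$ have distance $2$ at the start of a hyper-period, as they do initially. The urgent $\tau_i$ run first, followed by the hard job. It finishes at $\Theta_1+\sum_ix_i\omega_i$, and no urgent job remains. We claim that, for $g=1,\dots,G+1$ in turn, the processor becomes free at
\[
t_g=\Theta_g+\sum_{j\ge g}c_j\omega_j,
\]
where $c_j$ counts the inputs of gate $j$ that equal $1$ and come from some $x_i$ or from a gate before $g$.

This holds for $g=1$. Suppose that it holds for some $g\le G$. Then $c_g$ counts all true inputs of gate $g$, and~\eqref{eq:digits} gives
\[
0\le t_g-\Theta_g-c_g\omega_g<\omega_g/4.
\]
So the latest starts of all tasks lexicographically before $\gamma_{g,c_g}$ have passed, and that of $\gamma_{g,c_g}$ has not. This task has distance $2$ and has not yet run; if it is some $\tau_i$, this is because $c_g=1$ means $p_i=1$. It has the earliest deadline among the eligible jobs, so it runs. It finishes at $\Theta_{g+1}+\sum_{j>g}c_j\omega_j$, plus $o_g$ if $c_g=0$. Since $c_g=0$ exactly when gate $g$ outputs $1$, this time is $t_{g+1}$.

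In particular, a non-urgent $\tau_i$ is met exactly when $p_i=1$. At time
\begin{equation}\label{eq:end}
t_{G+1}=\Theta_{G+1}+z
\end{equation}
no job is eligible any longer. At time $T$ only the tasks of period $T$ are released. Their total execution time is at most $\Theta_1$, which is below every latest start, so all these jobs are met. These tasks thus satisfy their constraints and have distance $2$ again at time $2T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:small}]
We describe a controller. For each task it keeps the step number modulo $k=k_i$. By waiting for the right step, it can read any cell of the ring or perform any available pull (Observation~\ref{obs:ring}). It also keeps an origin in $\mathbb Z_k$. The \emph{word} of the task is its ring read from this origin.

One pull replaces a factor $01$ of the word by $10$. To replace a factor $10$ by $01$, pull each of the \emph{other} tokens once, in cyclic order starting after this factor, and then decrease the origin by one. Each of these pulls is available, because the preceding cell was empty or has just been vacated. Hence the controller can exchange any two adjacent letters.

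It can therefore replace the word by the lexicographically next word with $m_i$ ones: exchange the letters of the last factor $01$, and bubble-sort the suffix after it into nondecreasing order. If there is no factor $01$, it sorts the whole word and passes a carry to the next task, if there is one. Repeating this increment forever, starting each time at $\tau_1$, makes the tuple of words take each of its $B$ values infinitely often.

For each task this is a fixed finite program with a constant number of counters of $O(\log2k_i)$ bits. The counters are only assigned, incremented, decremented and compared. So the controller has size $O(\sum_i\log2k_i)$, and we apply Lemma~\ref{lem:controller}. The tuple of words is a function of the reduced state at multiples of $P$, since the register holds the step counters and the origins. The period is therefore at least $B\times P$. Finally, each $(1,2)$--firm task doubles the bound of Theorem~\ref{th:upper}.
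\end{proof}

\section{Exact schedulability test}\label{sec:test}

\subsection{Feasibility interval}

Following~\cite{Goossens}, we call $[0,t)$ a \emph{feasibility interval} if the schedule is feasible whenever no job released before $t$ causes a violation.

\begin{Corollary}\label{cor:interval}
For a standard tie-breaker, $[0,B\times P)$ is a feasibility interval if the initial sequences are legal, and $[0,(B+1)P)$ is one in all cases.

Conversely, every list of constraints extends, by one $(3,4)$--firm task and hard tasks, to a system whose first violation under EDF-DBP and RM-DBP, from the all-ones sequences, occurs in the $B$-th hyper-period. The upper bound for that system is $4B$ hyper-periods.
\end{Corollary}

\begin{proof}
Suppose that $B$ hyper-periods pass without violation from a legal state. Then two of their $B+1$ endpoints have the same reduced state. As in Theorem~\ref{th:upper}, the schedule between them repeats forever without violation. For arbitrary initial sequences, apply this argument from time $P$.

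For the converse, let $s_0\in S$ be the reduction of the all-ones sequences. Apply the second part of Theorem~\ref{th:universal} with a cyclic permutation $f$ and $s^\dagger=f^{B-1}(s_0)$.
\end{proof}

\subsection{Exact algorithm and complexity}

By Corollary~\ref{cor:interval}, simulating $B+1$ hyper-periods is an exact test for standard tie-breakers. It stores only the current state and a clock. It was suggested in~\cite{Goossens} that harmonic periods and small $(m,k)$ parameters keep exact testing affordable in many applications. In the worst case, these restrictions leave the problem as hard as the general one.

\begin{Theorem}[Complexity]\label{th:complexity}
Consider the problem of deciding whether the EDF-DBP schedule of a system is feasible, with timing parameters in binary.
\begin{enumerate}
\item[(a)] If the initial sequences are written out, the problem is PSPACE-complete. This remains true when all periods are $T$ or $2T$, all $m_i=1$, all $k_i\le4$, and the initial sequences are all ones.
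\item[(b)] If $m_i$ and $k_i$ are in binary and the initial sequences are implicitly all ones, the problem is EXPSPACE-complete, even when all periods are $T$ or $2T$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Since $\log_2B\le\sum_ik_i$, the simulation uses space polynomial in $\sum_ik_i$ and the input length. This proves membership in both cases.

For hardness in (a), take a deterministic polynomial-space machine that always halts, and an input for it. A controller of polynomial size with $n=0$ can hold the configuration in its register and simulate one move per step. Number the steps from $0$. With a parity bit, the controller can output $z=1$ from the first odd step after the machine rejects onwards, and $z=0$ before that. If the machine accepts, $z$ is always $0$.

Apply the construction of Lemma~\ref{lem:controller}, and write $\Theta=\Theta_{G+1}$. Add a $(1,3)$--firm task $Y$ with execution time $\Theta+2$ and a $(1,4)$--firm task $Y'$ with execution time $\Theta+1$. Both have period $2T$ and latest start $\Theta$, so at most one of them is met in any hyper-period. Their deadlines are less than $T$ and greater than those of all $\gamma_{g,c}$.

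While neither is urgent, they do not disturb the schedule described in Lemma~\ref{lem:controller}. By~\eqref{eq:end}, both are then missed if $z=1$. If $z=0$, the one with the smaller distance is met, and $Y'$ wins a tie. So while $z=0$ their distances evolve as
\[
(3,4)\to(3,3)\to(2,4)\to(3,3)\to(2,4)\to\cdots,
\]
with $(3,3)$ at the odd steps. If the machine accepts, the schedule is feasible. If it rejects, the distances eventually go $(3,3)\to(2,2)\to(1,1)$, and one of the two constraints is violated in the next hyper-period. This proves (a).

For (b), take a machine whose tape consists of $2^\ell$ bits, with $\ell$ polynomial in the input length. Give the controller one task with constraint $(2^\ell,2^{\ell+1})$. As in the proof of Theorem~\ref{th:small}, it can read the word of this task and exchange adjacent letters, using counters of $O(\ell)$ bits. It first moves the $j$-th one to position $2j$, for $j=1,\dots,2^\ell$. Each of the resulting pairs $01$ then serves as a tape bit, which is flipped by exchanging its two letters. The input, the state and the head position fit in the register. Thus a controller of polynomial size simulates the machine, and we conclude as in (a).
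\end{proof}

\section{Conclusion}\label{sec:conclusion}

For standard tie-breakers, $\prod_i\binom{k_i}{m_i}$ hyper-periods bound the period of a feasible DBP-schedule and, from legal initial sequences, the feasibility interval. For EDF-DBP and RM-DBP, every list of constraints occurs in a system that attains the period bound within a factor of four. Hence, among product bounds that give hard tasks the factor $1$, the factor $\binom km$ is the best possible. The initial sequences can change the period by an exponential factor, and exact EDF-DBP analysis is PSPACE-complete already for two harmonic periods and $k_i\le4$.

\paragraph{Future work.}
Our general lower bounds use deadlines shorter than periods, large execution times and an unbounded number of tasks. We do not know the worst-case period for implicit deadlines or for a fixed number of tasks. We also leave open whether Theorems~\ref{th:small} and~\ref{th:complexity} hold for RM-DBP.

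\end{document}
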